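\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\scal}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Hm}{\mathfrak{H}}
\newcommand{\Am}{\mathfrak{A}}
\newcommand{\Bm}{\mathfrak{B}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}

\title{Sparse Johnson--Lindenstrauss transforms by a single induction,\\ with bounds on their extreme singular values}
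\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract:} The Johnson--Lindenstrauss (JL) lemma provides random linear maps into a space of low dimension that nearly preserve the length of any given vector. Dzahini and Wild showed that a matrix with $n$ rows and independent, suitably scaled signs as entries, each kept with probability $2/q$, is such a map when $n\geq Cq^2(\ln(q/2+1))^{-2}\epsilon^{-2}\ln(2/\delta)$. We prove their theorem by a short induction on the number of coordinates, followed by Markov's inequality. The induction handles both tails at once and needs only three elementary inequalities for the exponential function. It uses no sub-Gaussian norm, moment estimate, Gaussian comparison or decoupling. It also gives more, since the explicit condition $n\geq 4q\epsilon^{-2}\ln(2/\delta)$ turns out to suffice. Standard net arguments then recover the non-asymptotic singular value bounds of Dzahini and Wild.

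\section{Introduction}
Dimensionality reduction by random matrices rests on the following result of Johnson and Lindenstrauss~\cite{JL}.

\begin{lemma}\label{JLlemma}(Johnson--Lindenstrauss).
Given $N\geq 1$ and $\epsilon,\delta\in(0,1/2)$, one can find $n=\mathcal{O}(\epsilon^{-2}\ln(1/\delta))$ and a random matrix $\Hm\in\R^{n\times N}$ such that
\begin{equation}\label{JLT}
\prob{(1-\epsilon)\norm{\x}_2\leq\norm{\Hm\x}_2\leq(1+\epsilon)\norm{\x}_2}\geq 1-\delta\qquad\text{for every }\x\in\R^N.
\end{equation}
\end{lemma}

Sparse matrices with this property are cheap to store and to apply. Dzahini and Wild~\cite{DW} consider $\Hm=n^{-1/2}(X_{ij})$, where $q\geq 2$ and the independent entries $X_{ij}$ take each of the values $\pm\sqrt{q/2}$ with probability $1/q$ and vanish otherwise. Their main theorem~\cite[Theorem~2.2]{DW} provides an absolute constant $C_1$ such that, for $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$, property~\eqref{JLT} holds whenever
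\begin{equation}\label{DWcondition}
n\geq\frac{C_1q^2}{\left(\ln\left(\frac q2+1\right)\right)^2}\,\epsilon^{-2}\ln(2/\delta).
\end{equation}

\medskip\noindent
\textbf{Main goal.} We look for the most direct proof of this theorem that keeps its full range of parameters and its dependence on $q$.

\medskip\noindent
\textbf{Brief overview of the usual method.} For a unit vector $\x$, the quantity $n\norm{\Hm\x}_2^2$ is a sum of $n$ independent copies of $T^2$, where $T=\sum_jx_jX_{1j}$. The task is therefore to bound $\mathbb{E}[e^{\lambda(T^2-1)}]$ for small $\lambda$ of either sign. One usually shows first that $T$ is sub-Gaussian, and most of the work then goes into passing from $T$ to its centered square. In~\cite{DW} the chain runs from the $\psi_2$-norm of an entry to its tails, its moments and its moment generating function. It continues with Hoeffding's and Khintchine's inequalities for $T$, a Bernstein condition for $T^2-1$, and a Taylor series summed with Stirling's formula.

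\medskip\noindent
\textbf{Related works.} Achlioptas~\cite{Ach} treated $q\in\{2,6\}$ by comparing the even moments of $T$ with Gaussian ones. Matou\v{s}ek~\cite{Mat} and Indyk and Naor~\cite{IN} covered sub-Gaussian entries. The simplest earlier argument we know is the one presented by Garivier and Pilliat~\cite[Section~2]{GP}. For the upper tail it writes $e^{\lambda T^2}$ as a Gaussian average of exponentials of $T$, which reduces the problem to the $\chi^2$ law. For the lower tail it uses a separate fourth-moment estimate. The argument assumes that the sub-Gaussian variance proxy of the entries equals their variance, which here means $q\leq 6$. For larger $q$, the same comparison controls only deviations above the variance proxy, and a further centering step is needed.

That $n$ may be taken linear in $q$ is known. It follows from the refined Bernstein inequality of Jeong, Li, Plan and Y{\i}lmaz~\cite[Theorem~1.3 and Corollary~1.2]{JLPY}; Plan and Vershynin~\cite[Corollary~2.1]{PV} carry out the specialization to the present ensemble. It can also be deduced from Talagrand's concentration inequality for convex Lipschitz functions~\cite{Tal}.

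Several earlier proofs share an idea with ours. Li~\cite{Li} expands the squared norm one term at a time, for columns of unit norm, and controls the resulting martingale by a stopping time and the method of mixtures. Also for unit columns, Plan and Vershynin~\cite[Lemma~4.5]{PV} use decoupling to bound the moment generating function in terms of its value at another parameter. For the Hanson--Wright inequality, Ziemann~\cite{Zie} reaches a Gaussian comparison by repeated conditioning, and the recent preprint~\cite{Tilt} uses a joint exponential moment of a single variable and its square.

\medskip\noindent
\textbf{Our Contributions.} We work with the square from the start, so that no passage from $T$ to $T^2$ is needed. Averaging $e^{\lambda T^2}$ over the last summand of $T$ gives a bound of the same form, with one summand fewer and a slightly larger $\lambda$. This holds for both signs of $\lambda$ and for every $q$, and it keeps the exact mean. The resulting induction, Lemma~\ref{key}, is the only lemma in the proof of the JL property. Markov's inequality turns it into the sufficient condition $n\geq 4q\epsilon^{-2}\ln(2/\delta)$, which gives~\eqref{DWcondition} with $C_1=2$. The contribution is this proof; as noted above, the order of the bound was already known.

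We also recover both non-asymptotic singular value theorems of~\cite{DW}. The asymptotic results there are applications of the Bai--Yin and Tracy--Widom laws, and we do not revisit them.

\medskip\noindent
\textbf{Organization.} Section~\ref{sec2} contains the complete proof of the JL property. Section~\ref{sec3} deals with singular values, and Section~\ref{sec4} concludes.

\section{Sparse random matrices as Johnson--Lindenstrauss transforms}\label{sec2}
We write $\norm{\cdot}_2$ for the Euclidean norm, $\norm{\cdot}$ for the spectral norm, and $\Sph^{m-1}$ for the unit sphere of $\R^m$. In this section $n$ and $N$ are arbitrary positive integers.

\subsection{The hashing-like matrix ensemble}
It is convenient to rescale the entries so that they lie in $\{-1,0,1\}$.

\begin{definition}\label{ensemble}($s$-hashing-like matrix~\cite{DW}).
For $q\geq 2$, put $p:=2/q\in(0,1]$ and $s:=np$. Let $Y$ satisfy $\prob{Y=1}=\prob{Y=-1}=p/2$ and $\prob{Y=0}=1-p$. With independent copies $Y_{ij}$ of $Y$, set
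\begin{equation}\label{H}
\Hm:=\frac{1}{\sqrt s}(Y_{ij})\in\R^{n\times N}.
\end{equation}
\end{definition}

This is the matrix of the introduction, with $X_{ij}=Y_{ij}/\sqrt p$. A column has $s$ nonzero entries on average.

\subsection{One induction and the Johnson--Lindenstrauss property}
We prove the following two results.

\begin{theorem}\label{tail}
For every $\x\in\Sph^{N-1}$ and $t>0$, the matrix~\eqref{H} satisfies
\[
\prob{\abs{\norm{\Hm\x}_2^2-1}\geq t}\leq 2\exp\left(-\frac{st^2}{4+8t}\right).
\]
\end{theorem}

\begin{theorem}\label{main}
Let $\epsilon\in(0,1/2]$, $\delta\in(0,1)$ and $q\geq 2$. The matrix~\eqref{H} has property~\eqref{JLT} if
\begin{equation}\label{condition}
n\geq 4q\,\epsilon^{-2}\ln(2/\delta),\qquad\text{that is, if}\qquad s\geq 8\epsilon^{-2}\ln(2/\delta).
\end{equation}
In particular, it has this property under~\eqref{DWcondition} with $C_1=2$.
\end{theorem}

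\begin{remark}
Since $q=2n/s$, condition~\eqref{DWcondition} with $C_1=2$ reads $s^2\geq 8\epsilon^{-2}n\ln(2/\delta)/(\ln(n/s+1))^2$. Hence Theorem~\ref{main} also contains~\cite[Theorem~2.3]{DW}, with $C_1'=8$.
\end{remark}

The three elementary inequalities we need are
\begin{equation}\label{elementary}
\cosh z\leq e^{z^2/2}\quad\text{and}\quad 1+z\leq e^z\quad(z\in\R),\qquad\qquad e^u\leq 1+u+u^2\quad(\abs{u}\leq 1).
\end{equation}
In the next lemma, removing the summand $x_mY_m$ raises $\lambda$ by $2\theta^2x_m^2$. The range of $\lambda$ is chosen so that it stays in $[-\theta,\theta]$ until all summands have been removed.

\begin{lemma}\label{key}
Let $Y_1,\dots,Y_N$ be independent copies of $Y$, let $\x\in\Sph^{N-1}$, and let $\theta\in[0,1]$. For $0\leq m\leq N$, put $S_m:=\sum_{j\leq m}x_jY_j$ and $v_m:=\sum_{j\leq m}x_j^2$. Then
\begin{equation}\label{mgf}
\E{e^{\lambda S_m^2}}\leq e^{p(\lambda v_m+\theta^2v_m^2)}\qquad\text{whenever}\quad-\theta\leq\lambda\leq\theta-2\theta^2v_m.
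\end{equation}
\end{lemma}

\begin{proof}
For $m=0$ both sides equal $1$. Let $m\geq 1$, assume~\eqref{mgf} for $m-1$, and take $\lambda$ in the range for $m$. Put $b:=x_m$ and $\lambda':=\lambda+2\theta^2b^2$. Since $v_m=v_{m-1}+b^2$, the number $\lambda'$ lies in the range for $m-1$. For every $a\in\R$,
\begin{align*}
\E{e^{\lambda(a+bY)^2}}
&=e^{\lambda a^2}\left(1-p+pe^{\lambda b^2}\cosh(2\lambda ab)\right)\\
&\leq e^{\lambda a^2}\cosh(2\lambda ab)\left(1+p\big(e^{\lambda b^2}-1\big)\right)
\ \leq\ e^{\lambda'a^2}\,e^{p(\lambda b^2+\theta^2b^4)}.
\end{align*}
The first inequality holds because $\cosh\geq 1$. The second follows from~\eqref{elementary}, as $\abs{\lambda}\leq\theta$ and $\abs{\lambda b^2}\leq 1$. Now condition on $S_{m-1}=a$ and apply the induction hypothesis at $\lambda'$:
\[
\E{e^{\lambda S_m^2}}\leq\E{e^{\lambda'S_{m-1}^2}}e^{p(\lambda b^2+\theta^2b^4)}
\leq\exp\Big(p\lambda\big(v_{m-1}+b^2\big)+p\theta^2\big(v_{m-1}^2+2v_{m-1}b^2+b^4\big)\Big).
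\]
The last exponent equals $p(\lambda v_m+\theta^2v_m^2)$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{tail}}
\begin{proof}
Put $\theta:=t/(2+4t)\in(0,1/4)$ and $\mu:=\theta-2\theta^2\in(0,\theta)$. Since $v_N=1$, Lemma~\ref{key} applies with $m=N$ and $\lambda=\pm\mu$. As $s\norm{\Hm\x}_2^2$ is a sum of $n$ independent copies of $S_N^2$ and $np=s$, it gives
\[
\E{e^{\pm\mu s\left(\norm{\Hm\x}_2^2-1\right)}}\leq e^{s\theta^2}.
\]
By Markov's inequality, each of the two events $\pm(\norm{\Hm\x}_2^2-1)\geq t$ has probability at most $e^{s(\theta^2-\mu t)}$. Finally, $\theta^2-\mu t=(1+2t)\theta^2-\theta t=-t^2/(4+8t)$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{main}}
\begin{proof}
By homogeneity it suffices to consider $\x\in\Sph^{N-1}$. We have $\abs{r-1}\leq\abs{r^2-1}$ for $r\geq 0$, and $4+8\epsilon\leq 8$. Theorem~\ref{tail} with $t=\epsilon$ therefore gives
\[
\prob{\abs{\norm{\Hm\x}_2-1}>\epsilon}\leq 2e^{-s\epsilon^2/8},
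\]
which is at most $\delta$ under~\eqref{condition}. For the last assertion, $\ln(1+w^2)\leq w$ for $w\geq 0$, because the left side vanishes at $0$ and has derivative $2w/(1+w^2)\leq 1$. Thus $(\ln(q/2+1))^2\leq q/2$, and~\eqref{DWcondition} with $C_1=2$ implies~\eqref{condition}.
\end{proof}

\begin{remark}
The linear dependence on $q$ in~\eqref{condition} cannot be improved. For $q\geq 4$, the first column of $\Hm$ vanishes with probability $(1-p)^n\geq 4^{-s}$, so~\eqref{JLT} forces $n\geq q\ln(1/\delta)/\ln 16$. The numerical constants are not optimized, and for $q\leq 6$ better ones are available in~\cite{Ach,GP}.
\end{remark}

\section{Extreme singular values: non-asymptotic behavior}\label{sec3}
Nothing in this section is needed for Theorem~\ref{main}. Let $N\geq n$, and let $s_1(\Am)\geq\dots\geq s_n(\Am)$ be the singular values of $\Am:=\Hm^{\top}\in\R^{N\times n}$. We derive the bounds of~\cite{DW} on $s_1(\Am)$ and $s_n(\Am)$ with explicit constants, and without assuming that $N$ is sufficiently large. Finer estimates for general sub-Gaussian rows can be found in~\cite{JLPY,WL}.

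We use the standard net method of~\cite{Ver}. By the volumetric estimate~\cite[Lemma~5.2]{Ver}, there is a set $\mathcal{N}_m\subset\Sph^{m-1}$ of at most $9^m$ points that comes within distance $1/4$ of every point of $\Sph^{m-1}$. Replacing unit vectors $\x,\y$ by their nearest net points changes $\scal{M\x}{\y}$ by at most $\norm{M}/2$. Hence, for $M\in\R^{N\times n}$ and symmetric $Q\in\R^{n\times n}$,
\begin{equation}\label{nets}
\norm{M}\leq 2\max_{\x\in\mathcal{N}_n,\ \y\in\mathcal{N}_N}\scal{M\x}{\y}
\qquad\text{and}\qquad
\norm{Q}\leq 2\max_{\x\in\mathcal{N}_n}\abs{\scal{Q\x}{\x}}.
\end{equation}

The first result is~\cite[Theorem~3.4]{DW}, with their constant $\tilde c_{2,3}^2$ equal to $1/32$. Its proof is the usual one, except that we bound the moment generating function of an entry directly.

\begin{theorem}\label{largest}(Largest singular value).
Let $L:=\ln(q/2+1)$. For all $t\geq\sqrt{(32\ln 5)/L}$,
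\[
\prob{s_1(\Am)>t\sqrt{N/s}}\leq e^{-LNt^2/32}.
\]
\end{theorem}

\begin{proof}
From $p(e^L-1)=1$ we get $p\leq k!/L^k$ for $k\geq 1$. Since $(2k)!\geq 2^k(k!)^2$,
\[
\E{e^{zY}}=1+\sum_{k\geq 1}\frac{pz^{2k}}{(2k)!}\leq e^{z^2/(2L)}\qquad(z\in\R).
\]
For unit vectors $\x,\y$, independence extends this bound to $\sqrt s\scal{\Am\x}{\y}=\sum_{i,j}x_iy_jY_{ij}$. By Markov's inequality with $z=Lu$, this sum exceeds $u>0$ with probability at most $e^{-Lu^2/2}$. Taking $u=t\sqrt N/2$ and using~\eqref{nets}, we bound the probability in the statement by $81^Ne^{-LNt^2/8}$. The assumption on $t$ gives $81^N\leq 125^N\leq e^{3LNt^2/32}$, and the result follows.
\end{proof}

The second result follows from Theorem~\ref{tail} applied to the transpose, so no small ball estimate or tensorization is required.

\begin{theorem}\label{smallest}(Smallest singular value).
If $n\leq pN/300$, then with probability at least $1-e^{-pN/100}$,
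\[
\frac12\sqrt{\frac Nn}<s_n(\Am)\leq s_1(\Am)<\frac32\sqrt{\frac Nn}.
\]
\end{theorem}

\begin{proof}
The matrix $\Bm:=\sqrt{n/N}\,\Am$ has the form~\eqref{H}, with $n$ and $N$ exchanged and with $pN$ in place of $s$. For $t=3/8$ we have $t^2/(4+8t)=9/448>1/50$. By~\eqref{nets} and Theorem~\ref{tail},
\[
\prob{\norm{\Bm^{\top}\Bm-I}\geq 3/4}\leq 2\cdot 9^ne^{-pN/50}\leq e^{3n-pN/50}\leq e^{-pN/100}.
\]
Outside this event, all squared singular values of $\Bm$ lie in $(1/4,7/4)$.
\end{proof}

\begin{remark}
Theorem~\ref{smallest} contains~\cite[Theorem~3.5]{DW}. That result assumes $n<\alpha_0N$ and concludes that $\mathbb{P}(s_n(\Am)\leq\frac{\gamma}{8}\sqrt{N/n})\leq e^{-\kappa_2N}$. By their definitions in~\cite{DW}, its constants satisfy
\[
\gamma\leq\frac{3pL}{16},\qquad\kappa_2<\frac{\gamma^2}{4},\qquad\alpha_0<\frac{\gamma^2}{3\ln(3/\epsilon_q)}\quad\text{with}\quad\epsilon_q<\frac{3}{128}.
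\]
Since $L^2\leq 1/p$, we have $\gamma^2\leq 9p/256$. Therefore $\alpha_0<\gamma^2/12<p/300$, $\gamma/8<1/2$ and $\kappa_2<p/100$.
\end{remark}

\section{Conclusion}\label{sec4}
The JL property of hashing-like matrices follows from one induction and Markov's inequality. Letting the parameter of the moment generating function move as the coordinates are removed replaces the usual sequence of sub-Gaussian and subexponential estimates, and it yields the correct order in $q$. For matrices with exactly $s$ nonzero entries per column, Kane and Nelson~\cite{KN} obtain the smaller sparsity $s=\mathcal{O}(\epsilon^{-1}\ln(1/\delta))$. It would be interesting to know whether an equally short induction gives their bound.

\end{document}
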